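\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\uMv}{u^{\intercal}Mv}

\title{Tight Bounds for Systematic Boolean Vector-Matrix-Vector Multiplication, with Applications to Small-Space Graph Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many conditional lower bounds for dynamic graph problems rest on a problem with one-bit answers: preprocess an $n\times n$ Boolean matrix $M$ so as to return $\uMv$ for query vectors $u,v$. Chakraborty, Kamma and Larsen [STOC'18] studied \emph{systematic} data structures, which keep $M$ in read-only memory and store $r$ further bits. They gave nearly tight bounds for computing $Mv$, but for Boolean $\uMv$ their lower bound on the number $t$ of probes to $M$ never exceeds order $n$.

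In this paper we close that gap. For $n\le r\le cn^2$, where $c>0$ is an absolute constant, we show that the optimal number of probes for a systematic data structure is $t=\Theta(n^3/r)$. The lower bound allows error $1/3$, and it holds in the amortized sense when the $r$ bits may be rewritten after every query. Hence the online vector-matrix-vector (OuMv) conjecture is true for algorithms that keep $n^{1+o(1)}$ bits besides the read-only matrix. We deduce unconditional polynomial lower bounds for dynamic reachability, distance, triangle detection at a vertex and bipartite matching. With $S$ bits of memory, $n\le S\le cn^2$, and probe access to the adjacency matrix, the amortized update and query costs satisfy $nt_u+t_q=\Omega(n^3/S)$. We complement this with deterministic algorithms that attain the bound up to polylogarithmic factors when only probes are counted.
\end{abstract}

\section{Introduction}
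\label{sec:intro}
In the Boolean vector-matrix-vector problem we are given a matrix $M\in\{0,1\}^{n\times n}$. We must build a data structure that, on receiving $u,v\in\{0,1\}^n$, returns
\[
\uMv=\bigvee_{i,j}\,(u_i\wedge M_{ij}\wedge v_j).
\]
In the language of graphs, a query asks whether any edge joins two given sets of vertices.

The problem owes its prominence to Henzinger \emph{et al.}~\cite{HKNS15}. Their OMV conjecture states that multiplying $M$ by $n$ vectors arriving online requires time $n^{3-o(1)}$. They showed that it implies the same bound for answering $n$ online queries $\uMv$, a statement known as the \emph{OuMv conjecture}. From there they derived lower bounds for dynamic reachability, distances, triangle detection, matching and many other problems. A query in these problems returns a single bit or number, so it is the one-bit version that the reductions use.

Larsen and Williams~\cite{LW17} showed that neither conjecture holds in the cell probe model, where only memory accesses are charged. Their data structures are \emph{systematic}: they keep $M$ as it is and add $r$ bits of \emph{redundancy}. Chakraborty, Kamma and Larsen~\cite{CKL18} then proved that a systematic data structure for $Mv$ with $n\le r\le n^2/4$ must probe $t=\Omega(n^3/r)$ entries of $M$, and that $t$ and $r$ can both be $\tilde O(n^{3/2})$.

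One of their motivations was that unconditional bounds might pass through the known reductions to other problems. For Boolean $\uMv$, however, they obtained only $tr=\Omega(n^2)$ and $t=\Omega(n/\lg n)$, and they noted that the reduction of~\cite{HKNS15} from $Mv$ does not help. At $r=n$ this leaves $t$ anywhere between $n$ and $n^2$. A bound of order $n$ is of no use in the reductions, which already spend about $n$ updates on writing down $u$ and $v$.

Our main contribution is the optimal lower bound for the one-bit problem in this model, together with its consequences for graph problems. Before stating the results, we review what earlier methods give.

\paragraph{Unrestricted Data Structures.}
For a static problem with $m$ possible queries and arbitrary linear-space encodings of the input, known lower bound techniques stop at roughly $\lg m$ probes. Here $\lg m=2n$. Bounds of about this strength for $\uMv$ over $\mathbb{F}_2$ appear in~\cite{CKLM18,NR20}. For dynamic problems with one-bit answers and unlimited memory, the bounds we know of on the time per operation are polylogarithmic, see e.g.~\cite{Ko26}.

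\paragraph{Systematic Data Structures.}
For systematic data structures on $\Pi$ input bits, the classical trade-offs have the form $tr=\Omega(\Pi)$, see e.g.~\cite{GM07,BL13}. A typical proof asks a batch of queries whose answers carry more than $r$ bits of information, and shows that the batch must read much of the input. The same idea appears in work on decision trees with help bits~\cite{NRS98}. Garg \emph{et al.}~\cite{GHLPY26} recently developed it into a general framework that allows the redundancy to be rewritten between queries. They obtain $tr=\Omega(n^2)$ for disjointness queries among $n$ subsets of $[n]$.

\paragraph{One-Bit Answers.}
As Garg \emph{et al.}\ point out, that approach cannot exceed $\Pi$ times the length of an answer, which is $n^2$ for our problem. Over $\mathbb{F}_2$ this limit was overcome in~\cite{CKL18}, with the bound $tr=\Omega(n^3/\lg n)$. Natarajan Ramamoorthy and Rashtchian~\cite{NR20} removed the logarithm for linear data structures, and showed that any further asymptotic improvement would give new rigid matrices. Both proofs rely on linear algebra. Over the Boolean semiring, a query of large weight that is chosen independently of $M$ almost always has answer $1$, unless $M$ is extremely sparse. Informative queries must therefore be correlated with $M$, and then the query itself reveals far more about $M$ than its answer does.

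\subsection{Our Results}
Throughout, the redundancy may be read for free, and $t$ counts the probed entries of the input. We begin with an upper bound, which extends the greedy covering argument of Larsen and Williams~\cite{LW17} from all-zero submatrices to the runs of an arbitrary decision tree.

\begin{theorem}
\label{thm:UB}
Consider a problem with $\Pi$ input bits and $m$ possible queries. Assume that every query has a deterministic decision tree that reads at most $k$ ones on every path, and let $L=\lceil\lg(m+1)\rceil+k\lceil\lg(\Pi+1)\rceil$. Then for every $r\ge1$ there is a deterministic systematic data structure with redundancy $r$ and $t\le\Pi L/r$.
\end{theorem}

For $\uMv$ we scan the selected submatrix up to its first $1$-entry. Thus $k=1$ and $t=O(n^3/r)$, which is essentially the bound of~\cite{LW17}. For $Mv$ we do the same in each row, so $k=n$, and we get a deterministic version of the $\tilde O(n^{3/2})$ bound of~\cite{CKL18}. Our main result is that the bound for $\uMv$ is optimal up to a constant factor.

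\begin{theorem}
\label{thm:main}
Let $n$ be sufficiently large. Assume that a randomized systematic data structure with redundancy $r$ computes Boolean $\uMv$ with error probability at most $1/3$, probing at most $t$ entries of $M$ in expectation. If $n\le r\le2^{-15}n^2$ then $t\cdot r=\Omega(n^3)$, and if $r<n$ then $t=\Omega(n^2)$.
\end{theorem}

So with $O(n)$ bits of redundancy, a single bit of output requires reading a constant fraction of the matrix. The proof needs correctness only when $u$ and $v$ select at most one $1$-entry. The theorem therefore holds over every semiring with $0\ne1$. It also extends to algorithms that update their memory as queries arrive.

\begin{theorem}
\label{thm:online}
Let $n$ be sufficiently large, $n\le S\le2^{-15}n^2$ and $Q\ge1$. Consider an online algorithm for Boolean $\uMv$ that has probe access to $M$, keeps $S$ bits between queries, and errs with probability at most $1/3$ on each query. Even after arbitrary preprocessing, it makes $\Omega(Qn^3/S)$ probes in expectation on some matrix and some sequence of $Q$ queries.
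\end{theorem}

Take $Q=n$. It follows that a word-RAM algorithm with $O(\lg n)$-bit words that keeps $n^{1+o(1)}$ bits besides the read-only matrix needs time $n^{3-o(1)}$, as the OuMv conjecture predicts.

Finally, we turn to graphs on $n$ vertices, accessed through their adjacency matrices, with two distinguished vertices $x$ and $y$. We consider four problems:
\begin{itemize}
\item whether $y$ is reachable from $x$ in a directed graph;
\item the distance from $x$ to $y$ in an undirected graph;
\item whether $x$ lies in a triangle of an undirected graph;
\item the size of a maximum matching in a bipartite graph.
\end{itemize}

\begin{theorem}
\label{thm:graphs}
There is a constant $c>0$ such that the following holds for each of the four problems and all sufficiently large $n$. The lower bounds allow error $1/3$ per query, and the upper bounds are deterministic.
\begin{enumerate}
\item[(a)] Suppose a query names a vertex set and asks for the answer on the subgraph it induces. For $n\le r\le cn^2$, the optimal systematic data structure with redundancy $r$ makes $\tilde\Theta(n^3/r)$ probes.
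\item[(b)] Suppose the graph undergoes edge insertions and deletions. Consider algorithms that may probe the current graph and keep $S$ bits between operations, where $n\le S\le cn^2$. For every such algorithm and every $Q\ge1$, some initial graph and some sequence of $Q$ queries and at most $nQ$ updates require $\Omega(Qn^3/S)$ probes in expectation. Conversely, one such algorithm handles any $Q$ queries and $Q'$ updates with $\tilde O(n^2+Q'n^2/S+Qn^3/S)$ probes.
\end{enumerate}
\end{theorem}

In terms of amortized update and query costs, part (b) gives $nt_u+t_q=\Omega(n^3/S)$. For $S=\tilde O(n)$ this rules out having both $t_u=O(n^{1-\epsilon})$ and $t_q=O(n^{2-\epsilon})$, which is the trade-off derived conditionally in~\cite{HKNS15}. For comparison, the set disjointness bound of~\cite{GHLPY26} yields a bound of order $n^2/S$ on $t_u+t_q$ for reachability, and so leaves room for queries that are $n$ times cheaper.

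We do not settle the question, raised in~\cite{CKL18}, of the complexity of these matrix problems for unrestricted data structures. Our lower bounds need the input to be stored as given, with only $r$ or $S$ further bits. Our upper bounds count probes and not running time.

\paragraph{Proof Idea.}
We hide a string $Z$ of $\Theta(r)$ bits in $M$. Each bit occupies a random position in a segment of about $n^2/r$ entries that are otherwise zero. We then ask about $r/n$ queries, each of which is an instance of set disjointness between $u$ and $n$ bits of $Z$. An encoding argument in the style of~\cite{BL13,CKL18} shows that a fast algorithm finds only a small fraction of the hidden positions. If these positions are made public, all other probes have predictable outcomes. The whole batch of queries then has a short description that behaves like the transcript of a communication protocol. This contradicts the information complexity bound for disjointness of Bar-Yossef \emph{et al.}~\cite{BJKS04}. Each one-bit answer is thus charged $\Omega(n)$ bits of information, which is the factor we gain.

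\section{Preliminaries}
\label{sec:prelims}

\paragraph*{Notation.}
We write $[k]=\{1,\dots,k\}$ and take logarithms to base $2$. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $n$. The \emph{weight} of a vector is its number of ones. A query $(u,v)$ \emph{selects} the entries $(i,j)$ with $u_i=v_j=1$.

\paragraph*{Models.}
A randomized systematic data structure with redundancy $r$ draws a random string $\omega$, independently of the input, and stores $R=R(M,\omega)\in\{0,1\}^r$. The query algorithm receives $\omega$, $R$ and the query for free, and adaptively probes entries of $M$. The error bound must hold for every fixed input and query. We assume that no query probes an entry twice. There are then finitely many deterministic data structures for given $n$ and $r$, so we may take $\omega$ to have finite range.

An online or dynamic algorithm \emph{with space $S$} has a state of $S$ bits. The initial state is an arbitrary randomized function of the initial input. During an operation the algorithm may probe the current input, toss coins, read a fixed random string, and use unlimited time and scratch space. Only the state is passed on to the next operation. An update tells the algorithm which input bit changed, and its new value. The error bound must hold for each query in every fixed sequence of operations.

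\paragraph*{Information Theory.}
We use the basic properties of entropy $H$ and mutual information $I$, see~\cite{CT06}. One consequence of the chain rule is the following.

\begin{proposition}
\label{prop:super}
If $X_1,\dots,X_N$ are independent given $W$, then
\[
H(Y)\ \ge\ I(X_1,\dots,X_N;Y\mid W)\ \ge\ \sum_{i=1}^N I(X_i;Y\mid W).
\]
\end{proposition}

The \emph{Hellinger distance} between distributions $\cP$ and $\cP'$ is defined by
\[
h^2(\cP,\cP')=1-\sum_z\sqrt{\cP(z)\cP'(z)}=\tfrac12\big\|\sqrt{\cP}-\sqrt{\cP'}\big\|_2^2 .
\]
In particular $h$ satisfies the triangle inequality.

\begin{proposition}[see~\cite{BJKS04}]
\label{prop:JS}
Let $X$ be a uniform bit, and let $Y$ have distribution $\cP$ given $X=0$ and $\cP'$ given $X=1$. Then $I(X;Y)\ge h^2(\cP,\cP')$.
\end{proposition}

\begin{proposition}
\label{prop:event}
If some event has probability $p\le1/3$ under $\cP$ and $q\ge2/3$ under $\cP'$, then $h^2(\cP,\cP')\ge1/18$.
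\end{proposition}
\begin{proof}
Two applications of the Cauchy--Schwarz inequality give
\[
\sum_z\sqrt{\cP(z)\cP'(z)}\le\sqrt{pq}+\sqrt{(1-q)(1-p)}\le\sqrt{1-(q-p)^2}\le\sqrt{8/9}\le\frac{17}{18}.\qedhere
\]
\end{proof}

\section{Upper Bound for Queries That Read Few Ones}
\label{sec:UB}
In this section we prove Theorem~\ref{thm:UB} and a dynamic version of it. The \emph{run} of a query on an input is the path followed in its decision tree. A run is determined by the query and the at most $k$ positions at which it reads a one, since one can replay the tree and answer $0$ everywhere else. So a run can be described in $L$ bits, with a code word to spare for an empty slot. The description reveals every position the run reads, and the value there. The parameter $k$ is a special case of the number of wrong guesses used by Lin and Lin~\cite{LL16} in quantum query complexity.

\paragraph{Preprocessing.}
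Let $K=\lfloor r/L\rfloor$ and $\tau=\Pi/(K+1)\le\Pi L/r$. We build a list $\cL$ of runs by Algorithm~\ref{alg:pre}. A position is \emph{known} if some run in $\cL$ reads it.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE start with an empty list $\cL$.
\WHILE{the run of some query reads more than $\tau$ positions that are not known}
\STATE append that run to $\cL$.
\ENDWHILE
\RETURN the descriptions of the runs in $\cL$.
\end{algorithmic}
\caption{Choosing the runs to store}
\label{alg:pre}
\end{algorithm}

\begin{claim}
The list $\cL$ can be stored in $r$ bits.
\end{claim}
\begin{proof}
Each appended run makes more than $\tau$ new positions known. There are only $\Pi=(K+1)\tau$ positions, so at most $K$ runs are appended.
\end{proof}

\paragraph{Answering queries.}
We follow the decision tree of the query, taking the values of known positions from $\cL$ and probing the others. Since the loop in Algorithm~\ref{alg:pre} has ended, at most $\tau$ positions are probed. This proves Theorem~\ref{thm:UB}.

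\paragraph{Handling updates.}
When the input changes, we build the list as the queries arrive.

\begin{lemma}
\label{lem:dynUB}
Under the assumptions of Theorem~\ref{thm:UB}, for every $S\ge1$ there is a deterministic algorithm with space $S$ that handles any $Q$ queries and $Q'$ single-bit updates with $O(\Pi+Q'\Pi\lg(\Pi+1)/S+Q\Pi L/S)$ probes.
\end{lemma}
\begin{proof}
Let $\lambda=\lceil\lg(\Pi+1)\rceil+1$, $K=\lfloor S/(2L)\rfloor$ and $\tau=\Pi/(K+1)\le 2\Pi L/S$. Time is divided into epochs. The state consists of a list of at most $K$ runs from the current epoch, and a table with $\lfloor S/(2\lambda)\rfloor$ slots. The table holds the positions updated in this epoch and their current values. When an update does not fit in the table, we erase the state, and a new epoch starts after that update. Every completed epoch thus contains at least $S/(2\lambda)$ updates.

Call a position known if it is in the table or is read by a stored run. Its current value can be found from the state, because a position outside the table has not changed during the epoch. A query follows its tree and probes only unknown positions. If it probes more than $\tau$ of them, its run is stored. These positions stay known for the rest of the epoch. Hence each epoch stores at most $K$ runs, and the corresponding queries make at most $\Pi$ probes in total. Every other query makes at most $\tau$ probes. The total is at most $\Pi(1+2\lambda Q'/S)+Q\tau$.
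\end{proof}

\section{Matching Lower Bound on the Boolean Vector-Matrix-Vector Problem}
\label{sec:LB}
In this section we prove Theorem~\ref{thm:main}. We establish a stronger statement, which concerns a fixed input distribution and also covers queries of small weight.

\begin{theorem}
\label{thm:dist}
Let $2^{17}\le f\le n$ and $1\le r\le2^{-15}n^2$ be integers. There is a distribution $\mu$ on triples $(M,u,v)$, where $u$ and $v$ have weight at most $f$ and $\uMv=0$, with the following property. Assume that a systematic data structure with redundancy $r$ errs with probability at most $1/3$ whenever $u$ and $v$ have weight at most $f$ and select at most one $1$-entry. Then its expected number of probes under $\mu$ is $\Omega(\min\{f^2,\,fn^2/r\})$.
\end{theorem}

Theorem~\ref{thm:main} is the case $f=n$, after adding a dummy bit of redundancy if $r=0$. For the proof of Theorem~\ref{thm:dist}, fix a data structure as in its statement.

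\paragraph{A Family of Inputs.}
Let
\[
\ell=\min\{f,\lfloor2^{-15}n^2/r\rfloor\},\qquad d=\lfloor n/f\rfloor\cdot\lfloor n/\ell\rfloor,\qquad N=fd .
\]
Fix $d$ disjoint submatrices of size $f\times\ell$, called \emph{blocks}. Each row of a block is a \emph{segment}, so there are $N$ segments with $\ell$ entries each. Since $N\ge n^2/(4\ell)$ and $f\ge2^{17}$, we have
\begin{equation}
\label{eq:params}
r\le2^{-13}N,\qquad d\le2^{-17}N,\qquad N\ge2^{17}.
\end{equation}

Independently for each segment $s$, make the following two independent choices.
\begin{itemize}
\item Choose a uniformly random entry $\pi_s$ of the segment, called its \emph{mark}.
\item Choose a uniform bit $D_s$. If $D_s=0$, let $U_s$ be a uniform bit and $Z_s=0$. If $D_s=1$, let $Z_s$ be a uniform bit and $U_s=0$.
\end{itemize}
The second choice is the distribution used for disjointness in~\cite{BJKS04}. The matrix $M=M(Z,\pi)$ has the value $Z_s$ at the mark of each segment $s$, and $0$ everywhere else.

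For $b\in[d]$, the query $(u^{(b)},v^{(b)})$ selects exactly those segments $s$ of block $b$ that have $U_s=1$. Both vectors have weight at most $f$, and the correct answer is
\[
\bigvee_{s\text{ in block }b}(U_s\wedge Z_s).
\]
These definitions make sense for all $U,Z\in\{0,1\}^N$. Under our distribution all the answers are $0$. We let $\mu$ be the distribution of $(M,u^{(b)},v^{(b)})$ for a uniformly random $b$.

\paragraph{Encoding argument.}
Compute $R=R(M,\omega)$ and run the $d$ queries one after another, each with the same $R$ and $\omega$. Let $T$ be the total number of probes. The expected cost of a query under $\mu$ is then $\E[T]/d$. Let $F$ be the set of segments whose mark is probed by at least one of the queries.

We first show that few probes find few marks. The proof adapts the encoding used for the $Mv$ problem in~\cite{CKL18}, which in turn follows~\cite{BL13}.

\begin{lemma}
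\label{lem:marks}
For all integers $\tau\ge0$ and $1\le k\le N$,
\[
\Pr\big[T\le\tau\text{ and }|F|\ge k\big]\le2^r\binom{\tau}{k}\ell^{-k}.
\]
\end{lemma}
\begin{proof}
Fix $U$, $Z$ and $\omega$. Then $\pi$ is still uniform over its $\ell^N$ possible values. Number the probes of the $d$ queries consecutively. We encode each $\pi$ for which the event holds by three items:
\begin{enumerate}
\item the string $R$;
\item the set $J\subseteq[\tau]$ of the first $k$ times at which a previously unprobed mark is probed;
\item the marks of the remaining $N-k$ segments, listed in a fixed order of the segments.
\end{enumerate}
To decode, emulate the queries using $R$, up to the last time in $J$. At a time in $J$, record the probed entry as the mark of its segment $s$ and answer $Z_s$. At any other time, answer $Z_s$ if the probed entry is the recorded mark of some segment $s$, and answer $0$ otherwise. By induction on time and the definition of $J$, all these answers agree with $M$. The emulation thus recovers $k$ marks, and the third item supplies the rest. Hence the event holds for at most $2^r\binom{\tau}{k}\ell^{N-k}$ values of $\pi$.
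\end{proof}

Next we summarize the execution. Let $A\in\{0,1\}^d$ be the answers returned by the $d$ queries. Define $Y\in\{0,1,*\}^N$ by $Y_s=Z_s$ for $s\in F$ and $Y_s=*$ otherwise. The \emph{record} of the execution is
\[
\cE=(R,Y,A).
\]
It is a function of $(U,Z,\pi,\omega)$. The record omits all probes to unmarked entries. It also omits the order in which the marks were found, and which query found them. Even so, it has the rectangle property of a communication transcript.

\begin{lemma}
\label{lem:rect}
Fix $\pi$ and $\omega$. For every value $e$, the set of pairs $(U,Z)\in\{0,1\}^N\times\{0,1\}^N$ whose record is $e$ is a product set.
\end{lemma}
\begin{proof}
Suppose that $(U,Z)$ and $(U',Z')$ both have record $e=(R,Y,A)$. It suffices to show that $(U,Z')$ does too. The redundancy does not depend on the queries, so it equals $R$ for both $M(Z,\pi)$ and $M(Z',\pi)$. The string $Y$ determines $F$, and $Z$ and $Z'$ agree on $F$. Every entry probed in the execution on $(U,Z)$ is either unmarked, and then $0$ in both matrices, or the mark of a segment in $F$. The two matrices therefore agree on all these entries. It follows that the execution on $(U,Z')$ is identical to the execution on $(U,Z)$.
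\end{proof}

\paragraph{The record has high entropy.}
We now run the argument of Bar-Yossef \emph{et al.}~\cite{BJKS04}. Our record is not the transcript of a protocol, but that argument needs only the rectangle property, an observation also made in~\cite{PP16}. We give the proof in full.

\begin{lemma}
\label{lem:info}
$H(\cE)\ge N/72$.
\end{lemma}
\begin{proof}
The pairs $(U_s,Z_s)$ are independent given $(D,\pi,\omega)$. By Proposition~\ref{prop:super}, it suffices to prove for every segment $s$ that
\[
I_s:=I(U_s,Z_s;\cE\mid D,\pi,\omega)\ge1/72 .
\]
Fix $s$, and let $b$ be its block. Write $D_{-s}$, $U_{-s}$ and $Z_{-s}$ for the coordinates other than $s$, and put $W=(D_{-s},\pi,\omega)$. For $\alpha,\beta\in\{0,1\}$, let $\cP_{\alpha\beta}$ be the distribution of $(W,\cE)$ when $(U_s,Z_s)$ is set to $(\alpha,\beta)$ and everything else is drawn as before.

Under $\cP_{00}$, query $b$ selects no $1$-entry, so $A_b=1$ with probability at most $1/3$. Under $\cP_{11}$ it selects exactly one, so $A_b=1$ with probability at least $2/3$. Proposition~\ref{prop:event} gives $h^2(\cP_{00},\cP_{11})\ge1/18$.

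Given $W$, the strings $U_{-s}$ and $Z_{-s}$ are independent, since in each segment one of the two bits is fixed to $0$. By Lemma~\ref{lem:rect}, there are nonnegative functions $g_\alpha$ and $g'_\beta$ with
\[
\cP_{\alpha\beta}(w,e)=\Pr[W=w]\cdot g_\alpha(w,e)\cdot g'_\beta(w,e).
\]
Thus $\cP_{10}\cP_{01}=\cP_{00}\cP_{11}$ pointwise, and so
\[
h^2(\cP_{10},\cP_{01})=h^2(\cP_{00},\cP_{11})\ge1/18 .
\]

Finally, $W$ is independent of $(D_s,U_s,Z_s)$, so $I_s=I(U_s,Z_s;W,\cE\mid D_s)$. Apply Proposition~\ref{prop:JS} for each of the two values of $D_s$, and then the triangle inequality:
\[
I_s\ge\tfrac12h^2(\cP_{00},\cP_{10})+\tfrac12h^2(\cP_{00},\cP_{01})\ge\tfrac14h^2(\cP_{10},\cP_{01})\ge\tfrac1{72}.\qedhere
\]
\end{proof}

It remains to show that a fast data structure would have a record of smaller entropy.

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Let $\delta=2^{-12}$, $k=\lceil\delta N\rceil$ and $\theta=k\ell/6$. Assume for contradiction that $\E[T]\le\delta\theta$. By Markov's inequality, $\Pr[T>\theta]\le\delta$. We have $\binom{\lfloor\theta\rfloor}{k}\le(3\theta/k)^k=(\ell/2)^k$. So Lemma~\ref{lem:marks} and~\eqref{eq:params} give
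\[
\Pr\big[T\le\theta\text{ and }|F|\ge k\big]\le2^{r-k}\le2^{-\delta N/2}\le2^{-16}\le\delta .
\]
Consequently $\E|F|\le(k-1)+2\delta N\le3\delta N\le2^{-10}N$.

Let $p_s=\Pr[s\in F]$ and $\phi(p)=p\lg(6/p)$, with $\phi(0)=0$. A bit with mean $p$ has entropy at most $p\lg(3/p)$. Given that $s\in F$, the symbol $Y_s$ has at most one bit of entropy. Hence $H(Y_s)\le\phi(p_s)$. The function $\phi$ is concave and increasing on $[0,1]$, so
\[
H(Y)\le\sum_s\phi(p_s)\le N\phi(2^{-10})=\frac{10+\lg6}{1024}\,N<\frac N{80}.
\]
Using~\eqref{eq:params} once more,
\[
H(\cE)\le r+d+H(Y)\le\Big(2^{-13}+2^{-17}+\frac1{80}\Big)N<\frac N{72},
\]
which contradicts Lemma~\ref{lem:info}. Therefore
\[
\frac{\E[T]}{d}>\frac{\delta\theta}{d}\ge\frac{\delta^2f\ell}{6}=\Omega\big(\min\{f^2,\,fn^2/r\}\big).\qedhere
\]
\end{proof}

\paragraph*{Note.}
Theorem~\ref{thm:dist} is nearly tight for every $f$. Reading the selected submatrix costs at most $f^2$ probes. There are $2^{O(f\lg(2n/f))}$ queries of weight at most $f$, so Theorem~\ref{thm:UB} gives $O(fn^2\lg(2n/f)/r)$ probes.

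\subsection{Lower Bound for Online Algorithms}
\label{sec:online}
Because the hard distribution does not depend on the data structure, we can apply Theorem~\ref{thm:dist} to each round of an online algorithm separately.

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $\mu$ be the distribution of Theorem~\ref{thm:dist} for $f=n$ and $r=S$. Draw $M$ from its marginal under $\mu$. Then draw $Q$ queries independently from the conditional distribution of $(u,v)$ given $M$.

Fix $q\in[Q]$. We turn round $q$ into a systematic data structure. Its random string $\omega$ consists of all the randomness of the online algorithm, together with independent random variables that, given $M$, generate the first $q-1$ queries. If $M$ lies outside the support, these queries are taken to be $(0,0)$. The redundancy $R(M,\omega)$ is the state after $q-1$ rounds. A query is answered by executing round $q$.

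This data structure has redundancy $S$. For every $M$ and every query it errs with probability at most $1/3$, since this holds for each fixed choice of the earlier queries. Its expected cost under $\mu$ equals the expected cost of round $q$ on our random sequence. By Theorem~\ref{thm:dist}, that cost is $\Omega(n^3/S)$. We now sum over $q$, and fix a matrix and a sequence whose expected cost is at least the average.
\end{proof}

\paragraph*{Comment on adjacency lists.}
Our hard matrices are sparse, but the bounds do not rely on denying the algorithm a list of the ones. Suppose that a probe may also ask for the position of the $j$-th one in a given row or column. Given $M$, form a $2n\times2n$ matrix by replacing each $1$ with $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ and each $0$ with $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Its odd rows and columns form a copy of $M$. Every row and column has exactly $n$ ones, and a probe of either kind can be simulated by one probe to $M$. So Theorems~\ref{thm:main} and~\ref{thm:online} also hold with such probes, with smaller constants.

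\section{Tight Bounds for Graph Problems}
\label{sec:graphs}
In this section we prove Theorem~\ref{thm:graphs}. The reductions are standard and follow~\cite{HKNS15}. We spell them out to check that they preserve space and probes.

\paragraph{Lower bounds.}
Let $n'=\lfloor n/4\rfloor$ and $M\in\{0,1\}^{n'\times n'}$. Each of our graphs has vertices $a_1,\dots,a_{n'}$ and $b_1,\dots,b_{n'}$, with an edge from $a_i$ to $b_j$ exactly when $M_{ij}=1$. Directions are ignored in the undirected problems, and unused vertices are isolated.

For part (a), add an edge from $x$ to every $a_i$ and from every $b_j$ to $y$. In the triangle problem we identify $y$ with $x$, and in the matching problem we omit these edges. A query $(u,v)$ becomes the vertex set
\[
\{x,y\}\cup\{a_i:u_i=1\}\cup\{b_j:v_j=1\}.
\]
In the induced subgraph, $\uMv=1$ is equivalent to each of the following, in the respective problem: $y$ is reachable from $x$; their distance is $3$; $x$ lies in a triangle; the maximum matching is nonempty. A probe to the graph costs at most one probe to $M$. Theorem~\ref{thm:main} now gives the bound $\Omega(n^3/r)$, if $c$ is small enough.

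For part (b), in the first three problems we keep the edge from $x$ to $a_i$ present exactly when $u_i=1$, and the edge from $b_j$ to $y$ present exactly when $v_j=1$. The same equivalences hold. In the matching problem we add vertices $a'_i$ and $b'_j$. We keep the edge $a_ia'_i$ present exactly when $u_i=0$, and the edge $b_jb'_j$ present exactly when $v_j=0$. These pendant edges form a matching, say of size $z$. If $\uMv=1$, this matching can be extended by one edge. If $\uMv=0$, its $z$ endpoints of the form $a_i$ or $b_j$ cover all edges. So the maximum matching is larger than $z$ if and only if $\uMv=1$.

In all four cases, passing from one pair $(u,v)$ to the next takes at most $2n'\le n$ updates. We start from $u=v=0$ and store the current pair along with the state. A dynamic algorithm with space $S$ then gives an online algorithm for $\uMv$ with space $S+2n'\le2S$ that makes no more probes. Theorem~\ref{thm:online} gives the bound $\Omega(Qn^3/S)$, again if $c$ is small enough.

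\paragraph{Upper bounds.}
We have $\Pi\le n^2$ input bits and $m\le2^n$ queries. By Theorem~\ref{thm:UB} and Lemma~\ref{lem:dynUB}, it is enough to solve each problem, on any given vertex set, by a decision tree that reads $k=\tilde O(n)$ ones. Indeed $L=\tilde O(n)$ in that case, and both upper bounds follow.

For reachability and distance, run a breadth-first search from $x$ that probes only pairs whose second vertex is undiscovered. Every one that it reads discovers a new vertex, so $k\le n$. For the triangle problem, read all pairs containing $x$, and then scan the pairs of neighbors of $x$ up to the first edge. Again $k\le n$.

For matching we use a theorem of Blikstad \emph{et al.}~\cite{BBEMN22}: a maximum matching in an $n$-vertex bipartite graph can be found deterministically with $\tilde O(n)$ OR queries, each of which asks whether a given set of vertex pairs contains an edge. We answer each OR query by scanning its set up to the first edge. This reads at most a single one per OR query, so $k=\tilde O(n)$. This completes the proof of Theorem~\ref{thm:graphs}. \qed

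\end{document}
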